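# Convex Value Function Classes Are No Easier to Learn than Aggregated States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to quasi-polynomial factors, which symmetric convex function classes permit sample-efficient reinforcement learning when the only assumption is that the class contains the optimal action-value function. They are the classes that can be replaced by a small state aggregation. If some algorithm attains per-period loss a small constant times $\gamma$ from $n\le 2^H$ samples, where $H$ is the horizon, then the features split into $n^{O(L\log n)}$ cells on which every function in the class is constant up to $\gamma$. Here $L$ is the logarithm of the ratio between the range of the functions and $\gamma$. For linear and kernel classes with a Euclidean norm constraint, $n^{O(L)}$ cells suffice, which characterizes polynomial sample complexity at fixed accuracy. Earlier lower bounds in this setting use specially designed features. As far as we know, ours are the first that apply to every feature set.

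## 1 Introduction

A basic assumption of value-based reinforcement learning (RL) is *realizability*: the optimal action-value function $Q^*$ belongs to a known class. For some classes this alone guarantees efficient learning. The standard example is a state aggregation, for which the cost is polynomial in the horizon and the number of cells. For other classes the cost is exponential in the number of parameters. In this paper we ask which classes are of the first kind, and answer the question for all symmetric convex classes. These include norm-constrained linear models, kernel models, and two-layer networks of bounded variation norm. We show that whenever such a class can be learned efficiently, by any method, it can also be learned at quasi-polynomially larger cost by clustering its features and running Q-learning on the clusters.

Most guarantees for RL with function approximation need more than realizability. They assume deterministic dynamics [20], low-rank transitions [10], closure under Bellman backups [21], or linearity of $V^*$ as well as $Q^*$ [5]. Aggregation is an exception. Dong, Van Roy and Zhou [4], extending the tabular analysis of [9], show that optimistic Q-learning attains per-period loss $O(\gamma)$ under arbitrary dynamics whenever $Q^*$ varies by at most $\gamma$ within cells. Results for Lipschitz $Q^*$ likewise rest on discretization [15, 16]. These methods never extrapolate from one cell to another, so one might expect a method that uses linear structure to do much better.

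Du et al. [6] asked whether a good representation suffices for efficient RL. Weisz, Amortila and Szepesvári [18] constructed $d$-dimensional features that represent $Q^*$ exactly and still require $2^{\Omega(\min\{d,H\})}$ samples. Later constructions have a constant action gap [17] or few actions [19]. Each of these results exhibits a hard feature set. None says whether a *given* feature set is hard, so they leave room for a large family of tractable representations beyond aggregation. Our results rule this out, up to quasi-polynomial factors.

Class-by-class results are available for misspecified linear bandits [11] and for agnostic policy learning [8]. Decision-estimation coefficients [7, 2] cover very general problems, but express their complexity through an optimization over models. Our criterion is a covering number of the features.

## 2 Problem Formulation

An environment is a Markov decision process with finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H$, a fixed initial state $s_1$, and random rewards in $[0,1]$. Transitions and rewards may depend on the stage $h\in[H]$. We write $V_h^\pi$ for the value function of a Markov policy $\pi$, and $V_h^*,Q_h^*$ for the optimal value functions.

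A *representation* is a set $X$ of features together with a nonempty class $\mathcal F$ of real functions on $X$. An *instance* is an environment with feature maps $\phi_h:\mathcal S\times\mathcal A\to X$. It is *$\mathcal F$-realizable* if for each $h$ there are $f_h\in\mathcal F$ and an intercept $b_h\in\mathbb R$ such that
$$Q_h^*(s,a)=b_h+f_h(\phi_h(s,a))\qquad\text{for all }s,a.$$

The learner is given $\mathcal S,\mathcal A,s_1$ and the feature maps. It interacts for $K$ episodes, or $T=HK$ periods, and outputs a Markov policy $\hat\pi$. Its *per-period loss* is $\mathbb E[V_1^*(s_1)-V_1^{\hat\pi}(s_1)]/H$. The *sample complexity* $T_H(\mathcal F,\gamma)$ is the least $T$ for which some learner has per-period loss at most $\gamma$ on every $\mathcal F$-realizable instance of horizon $H$.

The class induces a pseudometric on the features,
$$\rho(x,y)=\sup_{f\in\mathcal F}|f(x)-f(y)|.$$
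All distances below refer to $\rho$. We assume that the diameter $B$ of $X$ is positive and finite.

**Definition 1.** The *aggregation number* $M(\mathcal F,\gamma)$ is the least number of cells in a partition of $X$ into sets of diameter at most $\gamma$.

Such a partition can be chosen without any data. In every realizable instance, $Q_h^*$ varies by at most $\gamma$ within each of its cells.

The class of *ensembles of size $k$* is
$$\mathcal F^{(k)}=\Big\{\sum_{i=1}^k w_if_i\ :\ f_i\in\mathcal F,\ \sum_{i=1}^k|w_i|\le1\Big\}.$$
It induces the same pseudometric as $\mathcal F$. If $\mathcal F$ is convex and symmetric, meaning $\mathcal F=-\mathcal F$, then $\mathcal F^{(k)}=\mathcal F$.

We call $\mathcal F$ a *Hilbert class* if $X$ is a subset of a real Hilbert space and $\mathcal F=\{x\mapsto\langle\theta,x\rangle:\|\theta\|\le1\}$. In this case $\rho(x,y)=\|x-y\|$. After rescaling the features, this covers every linear or kernel model with a Euclidean norm constraint.

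## 3 Algorithm

We compare all learners with the following one. It is a constant-stepsize version of the algorithm of [4], and it uses nothing about $\mathcal F$ except the partition.

**Algorithm 1: Q-learning on clustered features**

1. Given $\gamma\in(0,1]$ and $K$, partition $X$ into $M=M(\mathcal F,\gamma)$ cells of diameter at most $\gamma$. Let $m_h(s,a)$ be the cell of $\phi_h(s,a)$.
2. Set $\iota=\ln(eHMK/\gamma)$ and $\alpha=\gamma^2/(H^2\iota)$. Initialize $\hat Q_h(m)=H+\gamma$ for all $h,m$.
3. In each of $K$ episodes:
   - Set $\hat V_h(s)=\max_a\hat Q_h(m_h(s,a))$ and $\hat V_{H+1}=0$.
   - Follow the greedy policy, observing $(s_h,a_h,R_h)_{h\in[H]}$.
   - For each $h$, with $m=m_h(s_h,a_h)$, update
$$\hat Q_h(m)\leftarrow(1-\alpha)\hat Q_h(m)+\alpha\big(R_h+\hat V_{h+1}(s_{h+1})+2\gamma\big).$$
4. Output the policy of a uniformly random episode.

**Proposition 1.** For every class $\mathcal F$ and $\gamma\in(0,1]$, with $M=M(\mathcal F,\gamma)$,
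$$T_H(\mathcal F,4\gamma)=O\Big(\frac{H^4M}{\gamma^3}\log\frac{2HM}{\gamma}\Big).$$

This is a weaker form of the main result of [4], which has $\gamma^{-2}$ in place of $\gamma^{-3}$. Appendix B gives a short proof for completeness. What matters here is that the cell diameter is proportional to the per-period loss and does not shrink with $H$. Our lower bounds hold at the same scale.

## 4 Main Results

Throughout, $\gamma\in(0,1]$, $n\ge29$ is an integer, and
$$L=\lceil\log_2(1+2B/\gamma)\rceil .$$
Our first theorem is a converse to Proposition 1.

**Theorem 1.** Let $\mathcal F$ be any class, and let $k=\lceil2^{21}\ln(2n^2)\rceil$. Suppose that for some horizon $H$,
$$T_H\big(\mathcal F^{(k)},\gamma/8000\big)\le\frac{\min\{n,2^H\}}{\gamma^2}.$$
Then
$$M(\mathcal F,\gamma)\le(8n)^{kL}=n^{O(L\log n)}.$$

For a symmetric convex class, the hypothesis concerns $\mathcal F$ itself. For other classes it concerns ensembles of logarithmic size, such as a forest of $O(\log n)$ trees or $O(\log n)$ networks run in parallel.

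For Hilbert classes, the factor $\log n$ in the exponent disappears.

**Theorem 2.** Let $\mathcal F$ be a Hilbert class. If $T_H(\mathcal F,\gamma/8000)\le\min\{n,2^H\}/\gamma^2$ for some $H$, then $M(\mathcal F,\gamma)\le(8n)^{CL}$, where $C=2^{14}+1$.

Both theorems remain true if the learner knows the transition kernels and $T_H$ counts simulator queries at arbitrary stages, states and actions of the instance. We have not optimized the constants.

The theorems can be read as lower bounds. Write $M=M(\mathcal F,\gamma)$, and suppose that $(\log M)/L$ exceeds a suitable absolute constant. Then
$$\log T_H(\mathcal F,\gamma/8000)=\begin{cases}\Omega\big(\min\{H,\ (\log M)/L\}\big)&\text{for Hilbert classes,}\\[2pt] \Omega\big(\min\{H,\ \sqrt{(\log M)/L}\}\big)&\text{for symmetric convex classes.}\end{cases}$$
Together with Proposition 1, this gives the following characterization. We call a bound quasi-polynomial in $z\geq 1$ if it has the form $\exp(O(\log^p 2z))$ for a constant $p$.

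**Corollary 1.** Let $\mathcal F_d$, $d=1,2,\dots$, be classes with diameters $B_d$.

(a) Suppose the classes are symmetric and convex, and $B_d$ is polynomial in $d$. Then $T_H(\mathcal F_d,\gamma)$ is quasi-polynomial in $dH/\gamma$ if and only if $M(\mathcal F_d,\gamma)$ is quasi-polynomial in $d/\gamma$.

(b) Suppose they are Hilbert classes and $\sup_dB_d<\infty$. Then $T_H(\mathcal F_d,\gamma)$ is polynomial in $d$ and $H$ for every fixed $\gamma$ if and only if $M(\mathcal F_d,\gamma)$ is polynomial in $d$ for every fixed $\gamma$.

*Proof.* Proposition 1 gives both "if" statements. For the converse in (a), the assumed bound implies $T_H(\mathcal F_d,\gamma/8000)\le2^H$ for some $H\ge5$ that is polylogarithmic in $2d/\gamma$. Theorem 1 with $n=2^H$ gives $\log M=O(H^2L)$. In (b), with $\gamma$ fixed, we can take $H=O(\log 2d)$. Theorem 2 then gives $\log M=O(HL)=O(\log 2d)$. ∎

For the unit ball of $\mathbb R^d$, Theorem 2 gives the rate $2^{\Omega(\min\{d,H\})}$ of [18, 17]. It gives the same rate for *every* subset of the ball with exponentially large covering number at a constant scale.

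As another example, consider tile coding with $p$ tilings of $m$ tiles each. The features are $(e_{z_1},\dots,e_{z_p})/\sqrt p$, where $z$ ranges over the set $Z\subseteq[m]^p$ of possible tile combinations. Then $\rho^2$ is twice the normalized Hamming distance, so the Hamming covering numbers of $Z$ govern the sample complexity. For $Z=[m]^p$ with $p$ large, small constant loss and $H\ge p\log_2m$, the complexity is $m^{\Theta(p)}$ up to a polynomial in $H$. The model has only $pm$ weights per stage.

In finite dimension, Theorem 2 extends to other norm constraints. Let $X\subseteq\mathbb R^d$, and let $\theta$ range over a symmetric convex body $\Theta$. By John's theorem, some centered ellipsoid $E$ satisfies $E\subseteq\Theta\subseteq\sqrt d\,E$. Applying Theorem 2 to $E$ at accuracy $\gamma/\sqrt d$ shows that $T_H(\mathcal F,\gamma/(8000\sqrt d))\le\min\{n,2^H\}$ implies $M(\mathcal F,\gamma)\le n^{O(\log(2+dB/\gamma))}$.

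The results have three limitations.

- **The equivalence is not fully polynomial.** The factor $L$ remains in both exponents, and we do not know whether the factor $\log n$ in Theorem 1 is needed.
- **The complexity is a worst case over feature maps into $X$.** As in [18, 17], the hard instances have many actions. They also use only part of $X$. There is therefore no conflict with results that constrain the features available at each state [5], or that require simulator access to a core set of features [14].
- **Convexity without symmetry is not enough.** The nondecreasing functions from $[0,1]$ to $[0,1]$ have $M(\mathcal F,\gamma)=\infty$ for $\gamma<1$. Yet choosing the largest feature is always optimal and needs no data.

## 5 Proof Outline of Theorem 1

The proof connects learning to geometry through the following object. Appendix A contains the complete argument.

**Definition 2.** An *$(n,\eta)$-peak system* in a class $\mathcal G$ consists of points $x_1,\dots,x_n\in X$ and functions $g_1,\dots,g_n$, each a member of $\mathcal G$ plus a constant, such that
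$$g_j(x_j)\ge\eta\qquad\text{and}\qquad|g_j(x_i)|\le\tfrac18\,g_j(x_j)\quad\text{for all }i\ne j.$$

### 5.1 Peaks Make Learning Hard

We build environments with $n$ actions, in which one hidden action $j$ earns an extra reward at each stage. Only a random subset of the actions is available at each stage. Realizability requires the value of action $i\ne j$ to follow $g_j(x_i)$. Paying this amount as a reward would reveal information about $j$. Instead, action $i$ changes the probability that $j$ is available next. Brouwer's theorem provides one transition law that does this correctly for all $j$ at once, so transitions reveal nothing.

The last stage has no successor, so there the values must be paid as rewards. As in [18], we make them exponentially small by shrinking the signal geometrically. We do so only in the second half of the episode. The first half then contributes a loss of order $\eta$ per period.

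### 5.2 Sets Without Peaks Cluster

Consider a finite set of diameter at most $2r$, most of whose points are far from its mean. Each such point has a function that separates it from the mean. If each of these functions is nearly constant on almost all of the set, they contain a large peak system. Otherwise one of them separates two subsets, each of relative size at least $1/(8n)$, by a margin of order $r$. A related alternative between dense clusters and near-orthogonality is used in Euclidean space in [1].

Repeating the split gives a separating tree, a device from [12]. Averaging its functions along a random path gives a martingale, as in [13]. We use this to turn a tree of depth $k$ into a peak system of size $2^{\Omega(k)}$. So if there are no large peak systems, the splitting stops within $O(\log n)$ levels, at a subset of half the original diameter. In a Hilbert space it stops within $O(1)$ levels. The resulting bound resembles the comparison between packing and convex separation in [3], but peaks require two-sided control away from the peak.

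### 5.3 Concluding the Proof

An efficient learner excludes large peak systems. Each halving of the diameter then retains an $n^{-O(\log n)}$ fraction of the points. After $L$ halvings, a $\gamma/2$-separated set is reduced to a single point, which bounds its size.

## A Proofs of Theorems 1 and 2

### A.1 Peaks Make Learning Hard

**Lemma 1.** Let $\mathcal G$ be closed under multiplication by scalars in $[0,1]$. Suppose it has an $(n,\eta)$-peak system with $n\ge29$ and $0<\eta\le1/4$. Then for every $H$,
$$T_H(\mathcal G,\eta/40)>10^{-4}\,\eta^{-2}\min\{n,2^H\}.$$
This holds even with a simulator and known transition kernels.

*Proof.* Put $u_{ji}=g_j(x_i)/g_j(x_j)$, so that $u_{jj}=1$ and $|u_{ji}|\le1/8$ for $i\ne j$. We construct one instance for each $j\in[n-1]$. The instances differ only in their rewards.

**States and features.** States are the subsets of $[n]$ that contain $n$, with $s_1=[n]$. The action set is $[n]$. The *effective action* $i(s,a)$ equals $a$ if $a\in s$, and equals $n$ otherwise. Let $\phi_h(s,a)=x_{i(s,a)}$. For $j\in[n-1]$, define
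$$v_j(s)=\max_{i\in s}u_{ji}.$$
Then $v_j(s)=1$ if $j\in s$, and $|v_j(s)|\le1/8$ otherwise.

**Transitions.** We claim that for every $t\in[1/4,3/4]^{n-1}$ there is a distribution on states such that
$$\mathbb E\,v_j(s)=t_j\quad\text{and}\quad\mathbb P(j\in s)\ge\tfrac17\qquad\text{for all }j\in[n-1].\tag{1}$$

For $q\in[0,1]^{n-1}$, include each $j\in[n-1]$ in $s$ independently with probability $q_j$. Let $W_j(q)=\mathbb E\,v_j(s\setminus\{j\})$. This function is continuous and takes values in $[-1/8,1/8]$. By independence,
$$\mathbb E\,v_j(s)=q_j+(1-q_j)W_j(q).$$
The continuous map
$$q\mapsto\Big(1-\frac{1-t_j}{1-W_j(q)}\Big)_{j\in[n-1]}$$
sends $[0,1]^{n-1}$ into $[1/7,1]^{n-1}$. By Brouwer's theorem it has a fixed point, and any fixed point satisfies (1). This proves the claim.

Let $H_0=\lceil H/2\rceil$ and $\lambda_h=\eta\,2^{-\max\{0,h-H_0\}}$. After effective action $i$ at stage $h<H$, draw the next state from a distribution satisfying (1) with
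$$t_j=\frac12+\frac{\lambda_h}{\lambda_{h+1}}\,u_{ji}\,\mathbf 1\{j\ne i\},\qquad j\in[n-1].$$
These targets lie in $[1/4,3/4]$ because $\lambda_h/\lambda_{h+1}\le2$. The same kernels are used in every instance.

**Rewards.** In instance $j$, effective action $i$ earns a Bernoulli reward, independent of the next state. Its mean is $\frac12+\lambda_h\mathbf 1\{i=j\}$ at stages $h<H$, and $\frac12+\lambda_Hu_{ji}$ at stage $H$. All means lie in $[1/4,3/4]$.

**Realizability.** We show by backward induction that in instance $j$ there are constants $c_h$ with
$$Q_h^*(s,a)=c_h+\lambda_hu_{j,i(s,a)}.\tag{2}$$
This holds at stage $H$. If it holds at stage $h+1$, then $V_{h+1}^*=c_{h+1}+\lambda_{h+1}v_j$. Writing $i=i(s,a)$, we get
$$Q_h^*(s,a)=\frac12+\lambda_h\mathbf 1\{i=j\}+c_{h+1}+\frac{\lambda_{h+1}}2+\lambda_hu_{ji}\mathbf 1\{i\ne j\}.$$
Since $u_{jj}=1$, this is (2) with $c_h=c_{h+1}+(1+\lambda_{h+1})/2$. Finally, $\lambda_hu_{ji}$ equals $g_j(x_i)$ times the scalar $\lambda_h/g_j(x_j)\in[0,1]$. So the instance is $\mathcal G$-realizable.

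**The loss of a policy.** A Markov policy $\pi$ induces the same law of states and actions in every instance. Let $i_h$ be its effective action at stage $h$, and define
$$p_j(\pi)=\frac1{H_0}\sum_{h\le H_0}\mathbb P^\pi(i_h=j).$$
Then $p_j(\pi)\ge0$ and $\sum_jp_j(\pi)\le1$. By (1) and the choice of $s_1$, we have $\mathbb P^\pi(j\in s_h)\ge1/7$ at every stage. If $h\le H_0$, $j\in s_h$ and $i_h\ne j$, then (2) gives $V_h^*(s_h)-Q_h^*(s_h,a_h)\ge7\eta/8$. Hence, in instance $j$,
$$V_1^*(s_1)-V_1^\pi(s_1)=\sum_{h=1}^H\mathbb E^\pi\big[V_h^*(s_h)-Q_h^*(s_h,a_h)\big]\ge\frac{7\eta H_0}{8}\Big(\frac17-p_j(\pi)\Big).\tag{3}$$

**Information.** Consider a learner that makes $T\le10^{-4}\eta^{-2}\min\{n,2^H\}$ simulator queries. Online interaction for $T$ periods is a special case. Let $\mathbb P_j$ be the law of its observations and output in instance $j$. Let $\mathbb P_0$ be the law under the same transitions when all rewards are Bernoulli with mean $1/2$.

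For $|\delta|\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\delta)\big)=-\tfrac12\ln(1-4\delta^2)\le4\delta^2 .$$
In instance $j$, a query with effective action $i$ has $\delta^2\le\eta^2\mathbf 1\{i=j\}+\lambda_H^2$. Also $\lambda_H^2\le2^{1-H}\eta^2$. The chain rule, averaged over $j$, gives
$$\frac1{n-1}\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\eta^2T\Big(\frac1{n-1}+2^{1-H}\Big)\le16\cdot10^{-4}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at most $\sqrt{8\cdot10^{-4}}<1/28$. Therefore
$$\frac1{n-1}\sum_j\mathbb E_j\,p_j(\hat\pi)\le\frac1{n-1}\,\mathbb E_0\sum_jp_j(\hat\pi)+\frac1{28}\le\frac1{14}.$$
By (3), the expected suboptimality in some instance is at least $\eta H_0/16\ge\eta H/32$. The per-period loss there exceeds $\eta/40$. ∎

### A.2 Sets Without Peaks Cluster

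In this subsection, a *test* is a function $\pm f+c$ with $f\in\mathcal F$ and $c\in\mathbb R$. Every test $g$ satisfies $|g(x)-g(y)|\le\rho(x,y)$. We continue to assume $n\ge29$ and $\eta>0$.

**Lemma 2.** Suppose $\mathcal F^{(1)}$ has no $(n,\eta)$-peak system. Let $r\ge2\eta$, and let $P\subseteq X$ be finite and nonempty with diameter at most $2r$. Then at least one of the following holds.

(a) Some subset of $P$ of size at least $|P|/2$ has diameter at most $r$.

(b) There are a test $g$ and subsets $P_+,P_-\subseteq P$, each of size at least $|P|/(8n)$, such that $g\ge r/64$ on $P_+$ and $g\le-r/64$ on $P_-$.

*Proof.* Let $\bar f$ denote the average of $f$ over $P$. Call $x\in P$ central if $|f(x)-\bar f|\le r/2$ for all $f\in\mathcal F$. Any two central points are within distance $r$. So if (a) fails, the set $P'$ of noncentral points has size greater than $|P|/2$.

Each $x\in P'$ has a test $g_x$ with average zero on $P$ and $g_x(x)>r/2$. Let
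$$N_x=\{y\in P:|g_x(y)|>r/16\},$$
and note that $x\in N_x$.

Suppose that $|N_x|\le\Delta:=|P|/(4n)$ for all $x\in P'$. Join distinct $x,y\in P'$ by an edge if $y\in N_x$ or $x\in N_y$. This graph has average degree at most $2\Delta-2$. By Turán's theorem it has an independent set of size at least $|P'|/(2\Delta-1)>n$. For distinct $x,y$ in this set,
$$|g_x(y)|\le r/16\le g_x(x)/8\qquad\text{and}\qquad g_x(x)>r/2\ge\eta.$$
Thus $n$ of its points form a peak system, a contradiction.

So $|N_x|>|P|/(4n)$ for some $x$. For one choice of $g'\in\{g_x,-g_x\}$, the set $P_+=\{y\in P:g'(y)>r/16\}$ has size greater than $|P|/(8n)$.

Let $P_-=\{y\in P:g'(y)\le r/32\}$ and $p=|P_-|/|P|$. Since $g'$ has average zero and $P$ has diameter at most $2r$, we have $g'\ge-2r$ on $P$. Averaging gives $0\ge(1-p)r/32-2rp$, so $p\ge1/65\ge1/(8n)$. The test $g=g'-3r/64$ satisfies (b). ∎

**Lemma 3.** Let $k=\lceil2^{21}\ln(2n^2)\rceil$. If $\mathcal F$ is a Hilbert class, one may instead take $k=2^{14}+1$. Suppose $\mathcal F^{(k)}$ has no $(n,\eta)$-peak system, and let $r\ge64\eta$. Then every finite nonempty set $P\subseteq X$ of diameter at most $2r$ has a subset of diameter at most $r$ and size at least $|P|\,(8n)^{-k}$.

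*Proof.* Since $\mathcal F^{(1)}\subseteq\mathcal F^{(k)}$, Lemma 2 applies. Apply it to $P$, then to $P_+$ and $P_-$, and so on for $k$ levels, always with the same $r$. A set at depth $t$ has size at least $|P|(8n)^{-t}$. If alternative (a) holds at any depth $t\le k-1$, it gives the required subset.

Otherwise we obtain a complete binary tree of depth $k$ whose sets are all nonempty. Index its nodes by sign sequences, and let $g_\tau$ be the test at internal node $\tau$. For each leaf $\sigma\in\{\pm1\}^k$, choose a point $x_\sigma$ in its set. Then
$$\sigma_t\,g_{\sigma_{<t}}(x_\sigma)\ge r/64\qquad\text{for all }t\in[k].$$
Each $g_\tau$ takes both signs on $P$, so $|g_\tau|\le2r$ on all of $P$. Define
$$G_\sigma=\frac1k\sum_{t=1}^k\sigma_t\,g_{\sigma_{<t}} .$$
This is a member of $\mathcal F^{(k)}$ plus a constant, and
$$G_\sigma(x_\sigma)\ge r/64\ge\eta.\tag{4}$$
For fixed $y\in P$ and uniformly random $\sigma$, the terms $\sigma_tg_{\sigma_{<t}}(y)$ are martingale differences bounded by $2r$. We now reach a contradiction in each case.

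*General classes.* By the Azuma–Hoeffding inequality, for every fixed $y\in P$,
$$\mathbb P_\sigma\big(|G_\sigma(y)|>r/512\big)\le2\exp\Big(-\frac{k\,(r/512)^2}{2\,(2r)^2}\Big)=2e^{-k/2^{21}}\le n^{-2}.$$
Draw $n$ independent uniform leaves $\sigma^1,\dots,\sigma^n$. For $i\ne j$, the point $x_{\sigma^i}$ is independent of $\sigma^j$. A union bound over the $n(n-1)$ ordered pairs shows that, with positive probability,
$$|G_{\sigma^j}(x_{\sigma^i})|\le r/512\qquad\text{for all }i\ne j.$$
Together with (4), this is an $(n,\eta)$-peak system in $\mathcal F^{(k)}$, a contradiction.

*Hilbert classes.* Write $g_\tau=\langle\theta_\tau,\cdot\rangle+c_\tau$ with $\|\theta_\tau\|\le1$, and let $\bar\theta_\sigma=\frac1k\sum_t\sigma_t\theta_{\sigma_{<t}}$. The cross terms in $\mathbb E\|\bar\theta_\sigma\|^2$ vanish, so $\mathbb E\|\bar\theta_\sigma\|^2\le1/k$. Fix $y\in P$. Since $\mathbb E\,G_\sigma(y)=0$, inequality (4) gives
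$$\frac r{64}\le\mathbb E\big[G_\sigma(x_\sigma)-G_\sigma(y)\big]=\mathbb E\,\langle\bar\theta_\sigma,\,x_\sigma-y\rangle\le\frac{2r}{\sqrt k}.$$
This forces $k\le2^{14}$, a contradiction. ∎

### A.3 Concluding the Proof

For Theorem 1, take $k$ as in its statement. For Theorem 2, take $k=2^{14}+1$ and recall that $\mathcal F^{(k)}=\mathcal F$. Set $\eta=\gamma/200$.

The class $\mathcal F^{(k)}$ is closed under multiplication by scalars in $[0,1]$. If it had an $(n,\eta)$-peak system, Lemma 1 would give
$$T_H\big(\mathcal F^{(k)},\gamma/8000\big)>4\gamma^{-2}\min\{n,2^H\},$$
contrary to the hypothesis. So there is no such system. Since $\gamma/2\ge64\eta$, Lemma 3 applies for every $r\ge\gamma/2$.

Let $P\subseteq X$ be a finite nonempty set whose pairwise distances all exceed $\gamma/2$. Put $r_\ell=2^{L-\ell}\gamma/2$ for $\ell\in[L]$. The diameter of $P$ is at most $B\le2r_1$. Applying Lemma 3 successively with $r_1,\dots,r_L$ gives a subset of diameter at most $\gamma/2$ and size at least $|P|(8n)^{-kL}$. Such a subset has only one point, so
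$$|P|\le(8n)^{kL}.$$

Now choose such a set $P$ of maximum size. Every point of $X$ is within $\gamma/2$ of some point of $P$. Assigning each point to one such neighbor partitions $X$ into at most $(8n)^{kL}$ cells of diameter at most $\gamma$. This proves both theorems. ∎

## B Proof of Proposition 1

**Optimism.** Fix a stage $h$ and a cell $m$. Let $(s^i,a^i,R^i,\tilde s^i)$ be the transition at the $i$-th visit to $(h,m)$, and put
$$\xi_i=R^i+V_{h+1}^*(\tilde s^i)-Q_h^*(s^i,a^i),$$
with $\xi_i=0$ if there is no such visit. These are martingale differences, each conditionally confined to an interval of length $H$.

The weights $w_{t,i}=\alpha(1-\alpha)^{t-i}$ satisfy $\sum_{i\le t}w_{t,i}^2\le\alpha$. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\sum_{i\le t}w_{t,i}\xi_i<-\gamma\Big)\le e^{-2\iota}.$$
By a union bound, with probability at least $1-\gamma$ none of these events occurs for any $h$, $m$ and $t\le K$.

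On this event, $\hat V_h\ge V_h^*$ in every episode, by backward induction on $h$. Indeed, suppose this holds at stage $h+1$, and let $(s,a)$ lie in cell $m$ at stage $h$. The target of the $i$-th update of that cell is at least
$$Q_h^*(s^i,a^i)+\xi_i+2\gamma\ \ge\ Q_h^*(s,a)+\xi_i+\gamma.$$
The initial estimate is at least $Q_h^*(s,a)+\gamma$. So after $t$ updates,
$$\hat Q_h(m)\ge Q_h^*(s,a)+\gamma+\sum_{i\le t}w_{t,i}\xi_i\ge Q_h^*(s,a).$$
All estimates are nonnegative, even off the event. Hence $\mathbb E[V_1^*(s_1)-\hat V_1(s_1)]\le\gamma H$ in every episode.

**On-policy errors.** Because actions are greedy, the updates of one episode telescope. They lower $\sum_{h,m}\hat Q_h(m)$ by exactly
$$\alpha\Big(\hat V_1(s_1)-\sum_{h=1}^HR_h-2\gamma H\Big).$$
This sum of estimates starts at no more than $2H^2M$ and stays nonnegative. Therefore the average of $\hat V_1(s_1)-\sum_hR_h$ over the $K$ episodes is at most $2\gamma H+2H^2M/(\alpha K)$.

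**Concluding the proof.** Adding the two bounds and dividing by $H$, the per-period loss of the output is at most
$$3\gamma+\frac{2H^3M\iota}{\gamma^2K}.$$
This is at most $4\gamma$ for some $K=O(H^3M\gamma^{-3}\log(2HM/\gamma))$. Multiplying by $H$ gives the stated number of periods. ∎
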